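Claude

*Autonomous unpublished manuscript*

Letter

# Distributed Nash Equilibrium Seeking Over Strategy-Dependent Random Graphs

Dear Editor,

This letter asks whether the distributed stochastic forward-backward (DSFB) algorithm of Ma, Qiu, Yu and Lan [1] still finds the Nash equilibrium (NE) when link probabilities depend on the strategies being played. We consider strongly monotone Lipschitz games on compact convex strategy sets with nonempty interior. The mean link weights are $C^2$ functions of the strategies on a fixed strongly connected graph. We prove that a sufficiently large consensus gain gives almost sure convergence in every such game if and only if the left Perron vector of the mean graph has a product form. We then translate this criterion into conditions on individual links and on the rule that assigns weights. Weight balance can be dropped for independent and identically distributed (i.i.d.) graphs. Up to a fixed rescaling, it is necessary for a rule that must work under all strategy-dependent link probabilities.

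Power control and vehicle networks are among the applications that motivate [1]. In both, the strategy of a player is a physical quantity, a transmit power or a position, that also determines whether its messages arrive. The law of the communication graph therefore changes as the players learn.

Consensus-based NE seeking was developed for fixed undirected graphs in [2], [3], for gossip in [4], and for time-varying balanced graphs in [5]. Unbalanced directed graphs were considered in [6]–[8], and i.i.d. balanced random graphs in [1]. In these works the graph, or its law, does not react to the play. In distributed optimization, Lobel, Ozdaglar and Feijer [9] studied state-dependent links with doubly stochastic weights. Their divergence example uses a constant step-size and links that die out as the agents separate. Aghajan and Touri [10] allowed dependent random graphs that are balanced in conditional expectation.

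These results leave open what happens when the links remain reliable but their imbalance varies with the strategies. To our knowledge, this question has not been posed for NE seeking. Our analysis reduces it to game dynamics in a state-dependent metric. For Hessian metrics, such dynamics are known to admit Bregman Lyapunov functions [11], [12], and we borrow that idea for the convergence proof.

The contributions are as follows. First, Theorem 1 characterizes the random graphs on which the DSFB algorithm solves every game of the above class at large gain. It also gives a convergence rate and a tolerance for departures from product form. Second, Theorem 2 treats mean weights that depend only on the two ends of a link. Convergence in all games then amounts to detailed balance up to a constant circulation, so a single one-way link whose reliability depends on the sender rules it out. Third, Theorem 3 identifies the weight rules that work for all link probabilities. The equal-neighbor weights that appear in the example of [1] are not among them.

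**Problem formulation:** There are $N\ge2$ players. Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior to minimize $J_i(x)$. These sets are fixed throughout. Put $n=\sum_i n_i$ and $\mathcal X=\prod_i\mathcal X_i$.

*Assumption 1:* Each $J_i$ is continuously differentiable in $x_i$. With $F_i=\nabla_{x_i}J_i$, the pseudo-gradient $F=\mathrm{col}(F_i)$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$ for some $\mu,\theta>0$.

We call such a game *admissible*. It has a unique NE $x^*$, characterized by

$$\langle F_i(x^*),y-x_i^*\rangle\ge0\quad\text{for all } y\in\mathcal X_i\text{ and all } i.\tag{1}$$

Player $i$ stores a vector $x^i\in\mathbb R^n$. The block $x^i_i=x_i$ is its strategy, and the other blocks are estimates. Write $\mathbf x=\mathrm{col}(x^i)$, $x=\mathrm{col}(x^i_i)$ and $\mathbf x^*=1_N\otimes x^*$.

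> **Algorithm 1** (DSFB [1]). Start from deterministic vectors $x^i(0)$ with $x^i_i(0)\in\mathcal X_i$. For $k=0,1,\dots$, each player $i$ sets
> $$x^i_i(k+1)=P_{\mathcal X_i}\Big[x^i_i(k)-\alpha_kF_i(x^i(k))+\alpha_kc\sum_jw_{ij}(k)\big(x^j_i(k)-x^i_i(k)\big)\Big],$$
> $$x^i_{-i}(k+1)=x^i_{-i}(k)+\alpha_kc\sum_jw_{ij}(k)\big(x^j_{-i}(k)-x^i_{-i}(k)\big).$$

Here $P_{\mathcal X_i}$ is the Euclidean projection and $c>0$ is the gain. The step-sizes are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Put $t_k=\sum_{l<k}\alpha_l$, and let $\mathcal F_k$ be the history before $W_k=[w_{ij}(k)]$ is drawn.

*Assumption 2:*

1) $W_k$ is nonnegative, with zero diagonal and row sums at most one.

2) $\mathbb E\{W_k\mid\mathcal F_k\}=\overline W(x(k))$, where $\overline W$ is $C^2$ on a neighborhood of $\mathcal X$.

3) The pairs $(i,j)$ with $\bar w_{ij}(x)>0$ are the same for all $x\in\mathcal X$ and form a strongly connected graph.

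Let $L_k=\mathrm{diag}(W_k1_N)-W_k$, and define $\overline L(x)$ from $\overline W(x)$ in the same way. The *Perron vector* $\pi(x)$ is the positive probability vector with $\pi(x)^T\overline L(x)=0$. It is unique and $C^2$ in $x$. In the model of [1], $\overline W$ is constant and $\pi$ is uniform.

*Definition 1:* The random graph is *safe* if every admissible game has a number $c_0$ such that, for all $c>c_0$, all step-sizes as above and all initial states, $\mathbf x(k)\to\mathbf x^*$ almost surely.

*Definition 2:* A *scaling* is a family of positive $C^2$ functions $g_i$ on $\mathcal X_i$, with $g_i$ constant whenever $n_i\ge2$. The Perron vector has *product form* if there is a scaling such that $\pi(x)$ is proportional to $\mathrm{col}(g_i(x_i))$ for every $x\in\mathcal X$.

*Problem 1:* Determine which random graphs satisfying Assumption 2 are safe.

*Remark 1:* For large $c$, interior strategies approximately follow

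$$\dot x=-D(x)F(x),\qquad D(x)=\mathrm{diag}(\pi_i(x)I_{n_i}).\tag{2}$$

To see how this can go wrong, take two scalar players with $\bar w_{12}=(1+x_1x_2)/2$ and $\bar w_{21}=1/2$ near the origin. For the monotone map $F(x)=(x_2,-x_1)$, system (2) gives $\frac{d}{dt}\|x\|^2=2\pi_2x_1^2x_2^2/(1+x_1x_2)$. The changing link thus turns a rotation into an outward spiral.

To pass from (2) to the algorithm, we need a robust form of nonconvergence. A *trap* of a differential equation in an open set $O$ is a nonempty compact set $K\subset O$ with the following property. For some $T>0$, every solution starting in $K$ stays in $O$ during $[0,T]$ and lies in the interior of $K$ at time $T$. The next lemma is a variant of Tikhonov's theorem [13].

*Lemma 1:* Let $E$ be a subspace of a Euclidean space, and let $f$ be a locally Lipschitz vector field on an open set $O$. Let $A(\xi)$ be a $C^1$ matrix function with $A(\xi)E=0$, whose compression to $E^\perp$ has only eigenvalues with positive real part. Let $\Pi(\xi)$ project onto $E$ along the range of $A(\xi)$. If the system $\dot z=\Pi(z)f(z)$ on $E$ has a trap in $O\cap E$, then $\dot\xi=f(\xi)-MA(\xi)\xi$ has a trap in $O$ for all large $M$.

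*Proof:* Write $\xi=(\xi_1,\xi_2)\in E\oplus E^\perp$, and let $A_{12},A_{22}$ be the nonzero blocks of $A$. Let $H(\xi)\succ0$ solve $A_{22}^TH+HA_{22}=I$. Put

$$\zeta=\Pi(\xi)\xi=\xi_1-A_{12}A_{22}^{-1}\xi_2,\qquad v=\xi_2^TH\xi_2.$$

Let $K,T$ be the given trap and time. Let $Q\subset O$ be a compact neighborhood of the orbits of $K$ over $[0,T]$. On $Q$ we have $\|\dot\xi\|\le C(1+M\|\xi_2\|)$, and hence

$$\dot v\le-M\|\xi_2\|^2+C\|\xi_2\|+C(1+M\|\xi_2\|)\|\xi_2\|^2,$$
$$\|\dot\zeta-\Pi(\xi)f(\xi)\|\le C(1+M\|\xi_2\|)\|\xi_2\|,$$

with $C$ independent of $M$. Fix $\rho$ so large that $v=\rho^2/M^2$ forces $M\|\xi_2\|\ge4C$. For large $M$, we then have $\dot v<0$ on this level.

Set $K_M=\{\xi\in Q:\zeta\in K,\ v\le\rho^2/M^2\}$. While a solution from $K_M$ remains in $Q$, it satisfies $v<\rho^2/M^2$ for $t>0$. Thus $\xi-\zeta=O(1/M)$ and $\dot\zeta=\Pi(\zeta)f(\zeta)+O(1/M)$. By Gronwall's inequality, $\zeta$ stays within $O(1/M)$ of the reduced solution with the same initial value. For large $M$, the solution therefore remains inside $Q$ up to time $T$, and $\zeta(T)$ is interior to $K$. So $K_M$ is a trap. ■

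**Main results:** Assumption 2 is in force from now on. Let $R_i$ select the $i$-th block of a vector in $\mathbb R^n$, and put

$$\Delta(\mathbf x)=\max_{i,j}\|x^i-x^j\|,\qquad\chi(\mathbf x)=\max_{i,j}\mathrm{dist}(x^i_j,\mathcal X_j).$$

Note that $\|x^i-x\|\le\sqrt N\Delta$. The letters $C$ and $m$ denote positive constants that may change from line to line. In Lemmas 3 and 4 they do not depend on $c$.

We begin with convergence, using the ODE method [14].

*Lemma 2:* Under Assumption 1, almost surely the iterates are bounded, and each of their limit points is the value $\xi(0)$ of a bounded Lipschitz function $\xi=\mathrm{col}(\xi^i):\mathbb R\to\mathbb R^{nN}$ with the following properties. The vector $x(t)=\mathrm{col}(\xi^i_i(t))$ lies in $\mathcal X$, and for almost every $t$,

$$\dot\xi^i=c\sum_j\bar w_{ij}(x)(\xi^j-\xi^i)-R_i^T\big(F_i(\xi^i)+\nu_i\big),\tag{3}$$

$$\langle\nu_i,x_i-x_i^*\rangle\ge0,\qquad\|\nu_i\|\le\|F_i(\xi^i)\|+c\chi(\xi).\tag{4}$$

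*Proof:* Once $c\alpha_k\le1$, each $x^i_j(k+1)$ with $j\ne i$ is a convex combination of the vectors $x^l_j(k)$. Then $\chi(\mathbf x(k))$ no longer increases, so the iterates have a deterministic bound.

Let $\alpha_k\nu_i(k)$ be the vector removed by the projection. It is normal to $\mathcal X_i$ at $x_i(k+1)$, so $\langle\nu_i(k),x_i(k+1)-x_i^*\rangle\ge0$. The distance to $\mathcal X_i$ is convex and 1-Lipschitz. Hence $\|\nu_i(k)\|\le\|F_i(x^i(k))\|+c\chi(\mathbf x(k))$ once $c\alpha_k\le1$.

The partial sums of $\sum_k\alpha_k\big((L_k-\overline L(x(k)))\otimes I_n\big)\mathbf x(k)$ form an $L^2$-bounded martingale. Fix an outcome on which it converges. Interpolate $\mathbf x(k)$ linearly, and $\nu_i(k)$ piecewise constantly, at the times $t_k$. Shift the time origin to $t_k$ along a subsequence on which $\mathbf x(k)$ converges.

The shifted paths are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge locally uniformly on $\mathbb R$, and the shifted $\nu_i$ converge in the weak-star sense. The martingale tails vanish, which gives (3). The conditions on $\nu_i$ are closed convex constraints whose data converge locally uniformly, which gives (4). ■

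Given a scaling and $\delta\in[0,1)$, consider the condition that for each $x\in\mathcal X$ there is $a(x)>0$ with

$$\Big|\frac{\pi_i(x)}{g_i(x_i)}-a(x)\Big|\le\delta\,a(x)\quad\text{for all } i.\tag{5}$$

Product form is the case $\delta=0$.

*Lemma 3:* Suppose that Assumption 1 and (5) hold with $\delta<\mu/\theta$. For all large $c$, the only function $\xi$ with the properties in Lemma 2 is $\xi\equiv\mathbf x^*$.

*Proof: Step 1: The disagreement is small.* Let $\Phi(t,s)$ be the stochastic transition matrix of $\dot y=-c\overline L(x(t))y$. Let $\mathcal A$ be the adjacency matrix of the mean graph, and let $w_0>0$ bound its edge weights from below on $\mathcal X$. Since $I-\overline L\ge w_0\mathcal A$ entrywise,

$$\Phi(s+1/c,s)\ge e^{-1}\exp(w_0\mathcal A).$$

All entries of this matrix are therefore at least some $\epsilon>0$ independent of $c$ and $\xi$.

Fix $j$ and put $y_i=\mathrm{dist}(\xi^i_j,\mathcal X_j)$. Convexity gives $\dot y\le-c\overline Ly$, and $y_j\equiv0$. Hence $\max_iy_i(s+1/c)\le(1-\epsilon)\max_iy_i(s)$. Since $y$ is bounded on $\mathbb R$, it vanishes. Thus every $\xi^i$ lies in $\mathcal X$.

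By (4), the last term of (3) is now bounded by $2\max_{\mathcal X}\|F\|$. Variation of constants gives $\Delta(s+1/c)\le(1-\epsilon)\Delta(s)+C/c$. Using boundedness on $\mathbb R$ again, we obtain

$$\Delta\le C/c,\qquad\|\dot\xi\|\le C.\tag{6}$$

*Step 2: Weights adapted to the path.* We use absolute probabilities, as in [15]. Since $\pi^T\overline L=0$, the $t$-derivative of $\pi(x(t))^T\Phi(t,s)$ is $\dot\pi^T\Phi(t,s)$. The vector $\dot\pi$ has zero sum and is bounded by (6). This derivative therefore has norm at most $C(1-\epsilon)^{\lfloor c(t-s)\rfloor}$. Consequently the probability vector

$$p(s)^T=\lim_{t\to\infty}\pi(x(t))^T\Phi(t,s)$$

exists and satisfies $p(s)^T=p(t)^T\Phi(t,s)$ for $s\le t$. It follows that

$$\dot p^T=c\,p^T\overline L(x),\qquad\|p-\pi(x)\|\le C/c.\tag{7}$$

*Step 3: A Lyapunov function.* On $\mathcal X$ define $B(z)=\sum_jB_j(z_j)$, where

$$B_j(z_j)=\int_{x_j^*}^{z_j}\frac{s-x_j^*}{g_j(s)}\,ds\ \ \text{if } n_j=1,\qquad B_j(z_j)=\frac{\|z_j-x_j^*\|^2}{2g_j}\ \ \text{if } n_j\ge2.$$

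Then $B$ is $C^2$ and comparable to $\|z-x^*\|^2$, and $\nabla_jB(z)=(z_j-x_j^*)/g_j(z_j)$. It need not be convex. However, its Hessian is positive definite at $x^*$, so $B$ is strongly convex on the part of $\mathcal X$ within some distance $r$ of $x^*$.

Put $V=\sum_ip_iB(\xi^i)$ and $\tilde x=x-x^*$. By (3) and (7), $\dot V=I_1+I_2$, where

$$I_1=-c\sum_{i,j}p_i\bar w_{ij}\big[B(\xi^j)-B(\xi^i)-\langle\nabla B(\xi^i),\xi^j-\xi^i\rangle\big],$$
$$I_2=-\sum_i\frac{p_i}{g_i(x_i)}\langle\tilde x_i,F_i(\xi^i)+\nu_i\rangle.$$

Let $c$ be large. If $\|\tilde x\|\le r/2$, then (6) places every $\xi^i$ within distance $r$ of $x^*$. Strong convexity, (7) and connectivity give $I_1\le-mc\Delta^2$. If $\|\tilde x\|>r/2$, then $|I_1|\le Cc\Delta^2$, while $c\Delta^2\le C/c\le4C\|\tilde x\|^2/(r^2c)$. In both cases,

$$I_1\le-mc\Delta^2+(C/c)\|\tilde x\|^2.$$

By (1) and (4), replacing $\nu_i$ by $-F_i(x^*)$ can only increase $I_2$. Replacing next $\xi^i$ by $x$ and $p$ by $\pi(x)$, and using (5), we get

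$$I_2\le-a(x)(\mu-\delta\theta)\|\tilde x\|^2+(C/c)\|\tilde x\|^2+C\Delta\|\tilde x\|.$$

The function $a$ is bounded away from zero, and $V\le C(\|\tilde x\|^2+\Delta^2)$. Hence $\dot V\le-mV$ for large $c$. A bounded nonnegative function on $\mathbb R$ with this property is zero. ■

*Lemma 4:* Let Assumption 1 hold. Put $\|\mathbf z\|_*^2=\sum_{i,j}\frac{\pi_i(x^*)}{\pi_j(x^*)}\|z^i_j\|^2$ and $U_k=\|\mathbf x(k)-\mathbf x^*\|_*^2$. For all large $c$ there are $\lambda,u_0,\bar\alpha>0$ such that

$$\mathbb E\{U_{k+1}\mid\mathcal F_k\}\le(1-2\lambda\alpha_k)U_k\quad\text{whenever } U_k\le u_0\text{ and }\alpha_k\le\bar\alpha.$$

*Proof:* Write $\mathbf z=\mathbf x(k)-\mathbf x^*$. By (1), $x_i^*=P_{\mathcal X_i}[x_i^*-\alpha_kF_i(x^*)]$. The projection is nonexpansive and $L_k1_N=0$, so

$$\mathbb E\{U_{k+1}\mid\mathcal F_k\}\le\big(1+C(1+c)^2\alpha_k^2\big)U_k-2\alpha_kZ,$$
$$Z=\sum_i\langle x_i-x_i^*,F_i(x^i)-F_i(x^*)\rangle+c\langle\mathbf z,(\overline L(x)\otimes I_n)\mathbf z\rangle_*.$$

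At $x^*$, every $y\in\mathbb R^N$ satisfies $\sum_i\pi_iy_i(\overline Ly)_i=\frac12\sum_{i,j}\pi_i\bar w_{ij}(y_i-y_j)^2$. Since $\overline L$ is Lipschitz on $\mathcal X$,

$$Z\ge\mu\|x-x^*\|^2-C\Delta\|x-x^*\|+mc\Delta^2-CcU_k^{3/2}.$$

For large $c$, the first three terms sum to at least $mU_k$. Now choose $u_0$ and $\bar\alpha$ small. ■

We turn to the converse. Write $G=D^{-1}=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$. Indices $a,b,d$ now refer to scalar coordinates, with unit vectors $e_a$ and derivatives $\partial_a$.

Take a plane $\mathcal P=\{y+z_1u+z_2v\}$ meeting the interior of $\mathcal X$. Let $h(z)$ be the Gram matrix of $u,v$ for the inner product defined by $G$, and put $\omega_l=h_{l1}dz_1+h_{l2}dz_2$ for $l=1,2$. These forms are independent, so there is a unique $C^1$ form $\tau$ with

$$d\omega_1=\tau\wedge\omega_1,\qquad d\omega_2=\tau\wedge\omega_2.\tag{8}$$

It does not depend on the affine coordinates of $\mathcal P$. Multiplying $G$ by a function $e^\phi$ adds $d\phi$ to $\tau$ and leaves $d\tau$ unchanged. We call $d\tau$ the *curvature* of $\mathcal P$. It is Blaschke's curvature of the web given by $\omega_1$, $\omega_2$ and $\omega_1+\omega_2$ [16].

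*Lemma 5:* If the curvature of every plane vanishes throughout the interior of $\mathcal X$, then $\pi$ has product form.

*Proof:* Let $\partial_u,\partial_v$ be the derivatives in $z_1,z_2$. Suppose that $f=h_{12}/h_{22}$ does not depend on $z_2$, and put $\Lambda=\det h/h_{22}^2$. After division by $h_{22}$, the form $\omega_2=f\,dz_1+dz_2$ is closed and $\omega_1=f\omega_2+\Lambda\,dz_1$. By (8), $\tau=\Theta\omega_2$ with $\Theta=(\partial_v\Lambda-\partial_uf)/\Lambda$. Zero curvature therefore means

$$(\partial_u-f\partial_v)\Theta=0.\tag{9}$$

When $h_{12}=0$, this reads $\partial_u\partial_v\log(h_{11}/h_{22})=0$. Coordinate planes thus give

$$\partial_a\partial_b\log(\gamma_a/\gamma_b)=0\quad\text{for } a\ne b.\tag{10}$$

We claim that also

$$\partial_d(\gamma_a/\gamma_b)=0\quad\text{for distinct } a,b,d.\tag{11}$$

Label any three coordinates $1,2,3$, freeze the others, and put $r=\gamma_3/\gamma_2$. Use the planes with $u=e_1$ and $v=e_2\pm\ell e_3$. Adding the two resulting equations and using (10) gives $\partial_1\partial_2\log(1+\ell^2r)=0$. That is,

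$$(1+\ell^2r)\,\partial_1\partial_2r=\ell^2\,\partial_1r\,\partial_2r\quad\text{for all }\ell\ne0.$$

Hence $\partial_1r\,\partial_2r=0$. By relabeling, for distinct $a,b,d$,

$$\partial_d(\gamma_a/\gamma_b)\ne0\ \Longrightarrow\ \partial_a(\gamma_a/\gamma_b)=\partial_b(\gamma_a/\gamma_b)=0.\tag{12}$$

Suppose that (11) fails, say $\partial_1r\ne0$ on a small box. By (12), $r=r(x_1)$ there. Normalize the three entries to $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,1,r)$. If $\partial_3\gamma\ne0$ somewhere, (12) shows that $\gamma=\gamma(x_3)$ on a smaller box. If $\partial_2\gamma\ne0$ somewhere, exchanging the labels 2 and 3 and normalizing again leads to the same situation. So we may assume that either $\gamma=\gamma(x_1)$ or $\gamma=\gamma(x_3)$.

Take $u=e_1+pe_3$ and $v=e_2+\ell e_3$ with $p,\ell\ne0$, and put $H=1+\ell^2r$. Then

$$f=\frac{p\ell r}{H},\qquad\Lambda=\frac{\gamma H+p^2r}{H^2},\qquad\Theta=\ell\,\frac{H\partial_3\gamma-pr'}{\gamma H+p^2r}.$$

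Since $\Theta$ does not depend on $x_2$, equation (9) becomes $(\partial_1+(p/H)\partial_3)\Theta=0$.

If $\gamma=\gamma(x_1)$, then $(\gamma+\ell^2\gamma r+p^2r)/r'$ is constant in $x_1$ for all $p,\ell\ne0$. Both $\gamma/r'$ and $\gamma r/r'$ are then constant. So $r$ is constant, a contradiction.

If $\gamma=\gamma(x_3)$, divide the equation by $\ell$ and let $\ell\to0$. This gives

$$(\gamma''-r'')(\gamma+p^2r)=\gamma'^2-p^2r'^2\quad\text{for all } p\ne0.$$

Comparing coefficients, $\gamma''-r''=\gamma'^2/\gamma\ge0$ and $\gamma''-r''=-r'^2/r<0$. This contradiction proves (11).

Now let $i\ne j$ be players. By (11), $\pi_i/\pi_j$ does not depend on the strategy of any third player. If $n_i\ge2$, it does not depend on $x_i$ either, because for each coordinate $d$ of player $i$ we can choose another coordinate $a$ of that player. Together with (10), this shows that $\pi_i/\pi_j$ is a function of $x_i$ times a function of $x_j$.

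Fix an interior point $y$ and set $g_i(x_i)=\pi_j(y)\,(\pi_i/\pi_j)(x_i,y_{-i})$. This does not depend on the choice of $j\ne i$, and it defines a scaling. We have $\pi_i/\pi_j=g_i/g_j$ in the interior of $\mathcal X$, and on all of $\mathcal X$ by continuity. ■

*Lemma 6:* Suppose that some plane has nonzero curvature at an interior point $y$ of $\mathcal X$. Then there is an admissible game with NE $y$ such that, for all large $c$, the mean system

$$\dot x^i=c\sum_j\bar w_{ij}(x)(x^j-x^i)-R_i^TF_i(x^i),\qquad i=1,\dots,N,\tag{13}$$

has a trap in $O=\{\mathbf x:x\in\mathrm{int}\,\mathcal X,\ x\ne y\}$.

*Proof:* Translate $y$ to the origin and take $u,v$ orthonormal. Write $d\tau=\kappa\,dz_1\wedge dz_2$ at the origin, where $\kappa\ne0$.

*Step 1: The game.* The plane does not lie in the space of one player, since otherwise $h$ would be a multiple of the identity and $d\tau$ would vanish. Thus the rows $(u_a,v_a)$ span $\mathbb R^2$, and nonzero rows occur for at least two players. It follows that $u_av_b-u_bv_a\ne0$ for some coordinates $a,b$ of different players.

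Put $S=\pm(e_be_a^T-e_ae_b^T)$, with the sign chosen so that $\sigma=\langle v,Su\rangle$ satisfies $\sigma\kappa<0$. For positive parameters $\mu,\beta,\rho,M$, define

$$J_i(x)=\langle x_i,(Sx)_i\rangle+\frac\mu2\|x\|^2+\frac\beta2(\|x\|-\rho)_+^2+\frac M2\,\mathrm{dist}(x,\mathcal P)^2.$$

The diagonal blocks of $S$ vanish. With $\Pi_\perp$ the orthogonal projection onto $\mathcal P^\perp$, we therefore have

$$F(x)=Sx+b(x)x+M\Pi_\perp x,\qquad b(x)=\mu+\beta(1-\rho/\|x\|)_+.$$

This map is a skew linear map plus the Lipschitz gradient of a strongly convex function. The game is admissible, and its NE is the origin.

*Step 2: A trap in the plane.* With $z^\perp=(-z_2,z_1)$, consider

$$h(z)\dot z=-\sigma z^\perp-b(z)z.\tag{14}$$

Put $\vartheta=z_1dz_2-z_2dz_1$. The first-order Taylor polynomial of $\tau$ differs from $\frac\kappa2\vartheta$ by a closed form. So there is a polynomial $\phi$ with $\phi(0)=0$ and $\tau-d\phi=\frac\kappa2\vartheta+o(\|z\|)$.

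Let $\omega=e^{-\phi}(z_1\omega_1+z_2\omega_2)$. By (8) and the symmetry of $h$,

$$d\omega=(\tau-d\phi)\wedge\omega=\Big(-\frac\kappa2z^Th(0)z+o(\|z\|^2)\Big)dz_1\wedge dz_2.$$

Define $V(z)=\int_0^1s\,e^{-\phi(sz)}z^Th(sz)z\,ds$, the integral of $\omega$ along the segment from $0$ to $z$. It is comparable to $\|z\|^2$. The homotopy formula of the Poincaré lemma gives

$$dV=\omega-\psi\vartheta,\qquad\psi(z)=-\frac\kappa8z^Th(0)z+o(\|z\|^2).$$

Along (14), it follows that

$$\dot V=-e^{-\phi}b\|z\|^2+\sigma\psi\langle z^\perp,h^{-1}z^\perp\rangle+b\psi\langle z^\perp,h^{-1}z\rangle.$$

Since $\sigma\kappa<0$, there is a closed disc around the origin, inside $\mathrm{int}\,\mathcal X$, on which

$$m\|z\|^4-Cb\|z\|^2\le\dot V\le C\|z\|^4-mb\|z\|^2.$$

The disc and the constants do not depend on $\mu,\beta,\rho$.

Choose $V_2>0$ below the minimum of $V$ on the boundary of the disc. Choose $\rho$ so that $\|z\|\ge2\rho$ on the level $V=V_2$. There $b\ge\beta/2$, so $\dot V<0$ for large $\beta$. Next choose $V_1\in(0,V_2)$ so that $\|z\|\le\rho$ on the level $V=V_1$. There $b=\mu$, so $\dot V>0$ for small $\mu$. The part of the disc where $V_1\le V\le V_2$ is then a trap of (14), and it avoids the origin.

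*Step 3: Lifting the trap.* Apply Lemma 1 to (2), with $E=\mathcal P$, $A=D\Pi_\perp$ and $f=-D(Sx+bx)$. The compression of $A$ to $\mathcal P^\perp$ is positive definite. The reduced velocity is the vector $\dot x\in\mathcal P$ for which $G\dot x+Sx+bx$ is orthogonal to $\mathcal P$, which is (14). So we can fix $M$ such that (2) has a trap in $\mathrm{int}\,\mathcal X\setminus\{0\}$.

Now apply Lemma 1 to (13), with $E=\{1_N\otimes x\}$, $A=\overline L(x)\otimes I_n$ and large parameter $c$. By strong connectivity, zero is a simple eigenvalue of $\overline L$ and the other eigenvalues have positive real part. Here $\Pi=(1_N\pi^T)\otimes I_n$, so the reduced system is (2). ■

We can now answer Problem 1.

*Theorem 1:* Under Assumption 2, the random graph is safe if and only if its Perron vector has product form. More precisely:

1) Suppose that a game satisfies Assumption 1 and that (5) holds with $\delta<\mu/\theta$. There is $c_0$ such that, for every $c>c_0$, some $\lambda>0$ satisfies
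$$\|\mathbf x(k)-\mathbf x^*\|=O(e^{-\lambda t_k})\quad\text{almost surely}$$
for all step-sizes as above and all initial states.

2) Suppose that $\pi$ does not have product form, and let $c_1>0$. There is an admissible game with the following property. For every $c\ge c_1$ and $\varepsilon>0$, there are $\eta>0$ and a nonempty open set of initial states from which
$$\Pr\Big\{\inf_k\|x(k)-x^*\|>0\Big\}\ge1-\varepsilon\quad\text{whenever }\sum_k\alpha_k^2\le\eta.$$

*Proof:* 1) Lemmas 2 and 3 give almost sure convergence. Take $k_0$ with $\alpha_k\le\bar\alpha$ for $k\ge k_0$, and stop $e^{2\lambda t_k}U_k$ at the first $k\ge k_0$ with $U_k>u_0$. By Lemma 4, the stopped process is a nonnegative supermartingale, so it is almost surely bounded. Since $U_k\to0$, almost every outcome has a $k_0$ for which stopping never occurs. This gives the rate.

2) Lemmas 5 and 6 give a game for which (13) has a trap in $O$ whenever $c\ge c_2$, for some $c_2>0$. Multiplying all costs by $c_1/c_2$ and rescaling time gives a trap whenever $c\ge c_1$.

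Fix such a $c$, with trap $K$ and time $T$. Let $Q\subset O$ be a compact neighborhood of the orbits of $K$ over $[0,T]$. For small $\eta$, the projection is inactive whenever $\mathbf x(k)\in Q$. Algorithm 1 is then an Euler step for (13), perturbed by $\alpha_k\zeta_k$, where

$$\zeta_k=-c\,1_{\{\mathbf x(k)\in Q\}}\big((L_k-\overline L(x(k)))\otimes I_n\big)\mathbf x(k).$$

These are bounded martingale differences. By Doob's inequality, all partial sums of $\sum\alpha_k\zeta_k$ have norm at most $\eta^{1/4}$ with probability at least $1-C\sqrt\eta$.

Work on this event, and suppose that $\mathbf x(k)\in K$. Let $k'$ be the first index with $t_{k'}\ge t_k+T$. By the discrete Gronwall inequality, the iterates from $k$ to $k'$ stay within $C\eta^{1/4}$ of the solution of (13) starting at $\mathbf x(k)$. The time-$T$ image of $K$ is a compact subset of its interior, and $t_{k'}-t_k-T\le\sqrt\eta$. For small $\eta$, these iterates therefore stay in $Q$, and $\mathbf x(k')\in K$.

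By induction, a sequence starting in $\mathrm{int}\,K$ never leaves $Q$. On $Q$, the distance $\|x-x^*\|$ is bounded away from zero. Finally, take $C\sqrt\eta\le\varepsilon$.

The equivalence follows from 1) with $\delta=0$ and from 2). ■

*Remark 2:* A constant Perron vector has product form. Thus every i.i.d. graph satisfying Assumption 2 is safe, whether balanced or not. For $\alpha_k=\alpha_0/(k+1)^p$ with $1/2<p<1$, part 1) gives an error $O(\exp(-\lambda'k^{1-p}))$ with $\lambda'>0$, whereas the rate stated in [1] is polynomial. Unlike [1], we do not give an explicit value of $c_0$.

*Remark 3:* In part 2), the mean graph stays uniformly strongly connected, and the trapped iterates never touch a constraint. Lemma 4 does not use product form, so the NE still attracts locally at large gain. The failure cannot be detected by linearizing at the NE.

The Perron vector depends on the whole network. The next result replaces it by a condition on each link.

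*Theorem 2:* Let Assumption 2 hold, and suppose that each $\bar w_{ij}$ depends only on $(x_i,x_j)$. The random graph is safe if and only if there are a scaling and constants $\Gamma_{ij}$ such that, for all $i,j$ and all $x\in\mathcal X$,

$$g_i(x_i)\bar w_{ij}(x)-g_j(x_j)\bar w_{ji}(x)=\Gamma_{ij},\qquad\sum_j\Gamma_{ij}=0.\tag{15}$$

In particular:

1) If $\bar w_{ji}\equiv0$ and $\bar w_{ij}$ depends nontrivially on the sender's strategy $x_j$, the graph is unsafe.

2) Suppose that all strategies are scalar and every nonzero $\bar w_{ij}$ is a nonconstant function of $x_j$ alone. The graph is safe if and only if $\bar w_{ij}=s_{ij}g_j(x_j)$ for some scaling and some constant symmetric matrix $[s_{ij}]$.

*Proof:* For a given scaling, let $\Gamma_{ij}(x_i,x_j)$ denote the left side of the first equation in (15). The vector $\mathrm{col}(g_i)$ is proportional to $\pi$ exactly when $\sum_j\Gamma_{ij}(x_i,x_j)=0$ for every $i$. Only one term of this sum involves $x_j$, so $\Gamma_{ij}$ cannot depend on $x_j$. Since $\Gamma_{ij}=-\Gamma_{ji}$, it cannot depend on $x_i$ either. Thus product form is equivalent to (15), and Theorem 1 applies.

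In case 1), condition (15) would give $\bar w_{ij}=\Gamma_{ij}/g_i(x_i)$, which does not depend on $x_j$.

In case 2), assume (15). If some $g_i$ were constant, then every $\bar w_{ji}(x_i)$ would be constant. This is impossible, since player $i$ sends on at least one link. Dividing (15) by $g_ig_j$ gives

$$\frac{\bar w_{ij}(x_j)}{g_j(x_j)}-\frac{\bar w_{ji}(x_i)}{g_i(x_i)}=\frac{\Gamma_{ij}}{g_i(x_i)g_j(x_j)}.$$

A product of nonconstant functions of $x_i$ and of $x_j$ is not a sum of a function of $x_i$ and a function of $x_j$. Hence $\Gamma_{ij}=0$, and the two ratios on the left equal a common constant $s_{ij}=s_{ji}$. Conversely, weights of this form satisfy (15) with $\Gamma=0$. ■

A designer usually chooses the weights but not the link probabilities. Consider finitely many links, each joining two players and carrying data in one or both directions. Given $\mathcal F_k$, the links work independently, link $\ell$ with probability $q_\ell(x(k))$. A *link law* is a family of $C^2$ functions $q_\ell$ with values in $(0,1)$, each depending only on the strategies at the two ends of $\ell$.

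A *weight rule* maps the set $\mathcal S$ of working links to a matrix $W(\mathcal S)$ as in item 1) of Assumption 2, with Laplacian $L(\mathcal S)$. An entry $w_{ij}(\mathcal S)$ may be positive only if a link of $\mathcal S$ carries data from $j$ to $i$. We require the supports of these matrices together to form a strongly connected graph. Assumption 2 then holds for every link law.

*Theorem 3:* A weight rule is safe for every link law if and only if there is one positive vector $\pi^0$ such that

$$(\pi^0)^TL(\mathcal S)=0\quad\text{for every }\mathcal S.\tag{16}$$

If no such vector exists, every constant link law is a $C^2$ limit of unsafe link laws in which only one probability is nonconstant.

*Proof:* Under (16), the Perron vector is constant for every link law, and Theorem 1 gives safety.

Suppose that no positive vector satisfies (16). For a vector $q$ of constant probabilities in the open unit cube, let $\overline L[q]$ be the mean Laplacian and $\pi[q]$ its Perron vector. The entries of $\overline L[q]$ are polynomials in $q$, and its values at the vertices of the cube are the matrices $L(\mathcal S)$. If $\pi[q]$ were constant, continuity would give (16).

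Thus $\pi[q]$ is a nonconstant rational function. At each point $q^0$ of a dense set, there are a link $\ell$ and players $i',j'$ with

$$\kappa_0=\frac{\partial}{\partial q_\ell}\log\frac{\pi_{i'}}{\pi_{j'}}\ne0.$$

Let $\ell$ join $i$ and $j$. Fix $y\in\mathrm{int}\,\mathcal X$, and let $s_1,s_2$ be the first coordinates of $x_i-y_i$ and $x_j-y_j$. Replace $q^0_\ell$ by $q^0_\ell+\varepsilon s_1s_2$, with $\varepsilon>0$ small. At $y$, the mixed derivative of $\log(\pi_{i'}/\pi_{j'})$ in $s_1,s_2$ equals $\varepsilon\kappa_0\ne0$. Under product form, all mixed derivatives of this function across two different players vanish. By Theorem 1, the perturbed law is unsafe. ■

*Remark 4:* Condition (16) says that the weights $\pi^0_iw_{ij}(\mathcal S)$ are balanced in every realization. Symmetric weights on two-way links, such as Metropolis weights, satisfy it.

Suppose instead that all links are one-way and each player chooses its weights from its own working incoming links. Then (16) always fails. Indeed, take $\mathcal S$ with $w_{ij}(\mathcal S)>0$ and delete every link that does not enter $i$. For the resulting set, the $j$-th entry of $(\pi^0)^TL$ is $-\pi^0_iw_{ij}(\mathcal S)<0$.

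**Examples:** Consider first power control under Rayleigh fading. Player $j$ chooses its transmit power $x_j$ in a compact interval of positive numbers. Its message reaches a neighbor $i$ with probability $\exp(-a_{ij}/x_j)$, where $a_{ij}>0$ measures attenuation. A received message has a fixed weight $b_{ij}$, so $\bar w_{ij}=b_{ij}\exp(-a_{ij}/x_j)$.

By part 2) of Theorem 2, this graph is unsafe as soon as one transmitter has two receivers with different attenuations, whatever positive weights are put on the links. If all attenuations agree and $[b_{ij}]$ is symmetric, the graph is safe, although its Perron vector varies with the powers.

Next consider three vehicles on the path 1–2–3, with positions as strategies. The two-way links work independently with probabilities $q_{12}(x_1,x_2)$ and $q_{23}(x_2,x_3)$. Each vehicle divides a total weight of one equally among the neighbors it hears, as in the example of [1]. Then

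$$\bar w_{12}=q_{12},\qquad\bar w_{21}=q_{12}\Big(1-\frac{q_{23}}2\Big),\qquad\frac{\pi_1}{\pi_2}=\frac{\bar w_{21}}{\bar w_{12}}=1-\frac{q_{23}}2.$$

If $q_{23}$ depends on $x_3$ at all, then $\pi_1/\pi_2$ depends on a third player and the graph is unsafe. Thus distance-dependent reliability can defeat the algorithm even when every working link is bidirectional.

The equal-neighbor rule violates (16) on every connected undirected graph with $N\ge3$. Single working links force $\pi^0$ to be uniform, and two adjacent working links are then unbalanced.

**Conclusion:** For strongly monotone Lipschitz games on compact convex sets, and under Assumption 2, the DSFB algorithm converges in every game at large gain exactly when the Perron vector of the mean graph has product form. A weight rule meets this requirement for all link laws exactly when it is balanced after one fixed rescaling. The negative results concern Algorithm 1, in which a player mixes its own strategy with its neighbors' estimates of it. They do not cover schemes without this mixing, such as [2]. Discontinuous link models, and the exact ratio $\theta/\mu$ at which a given unsafe graph first fails, remain open.
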